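# Approximation of Elliptic Control Problems with Measurable Bounds by Quadratic Programs

Claude

*Autonomous unpublished manuscript*

A linear-quadratic elliptic control problem in a smooth domain of $\mathbb R^N$, with control bounds that are only measurable, is approximated by a quadratic program with $O(k^{-N})$ unknowns. For $N\ge3$ we prove that the discretization can be chosen, independently of the source and the target, so that the state and a control recovered by pointwise projection have $L^2$ error $O(k^2)$, apart from the error of the elliptic solver. This order is best possible for the state among target-independent discretizations. For $N=2$ and $N=1$ we obtain the orders $5/3$ and $9/8$, up to logarithms.

## 1. Introduction

We study the approximation by quadratic programming of an elliptic control problem with constraints $\xi_0\le v\le\xi_1$. Falk [3] used controls that are constant on cells of diameter $O(k)$, and replaced the bounds by their cell means. For $\xi_0,\xi_1\in H^1\cap L^\infty$ he proved that control and state have $L^2$ error $O(k+h^{\gamma/2})$, where $h^\gamma$ is the accuracy of the elliptic solver.

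Meyer and Rösch [8] reached second order by adding a projection step. They assume constant bounds, and that the cells on which the optimal control has a kink have total measure $O(k)$. Rösch and Wachsmuth [10] impose the constraints at nodes, lump the control cost, and obtain higher orders on locally refined meshes, again using regularity of the solution. Hinze's variational discretization [4] gives the order of the solver for general constraints, but does not discretize the admissible set. It requires exact integration of the projected adjoint state, and does not yield a finite quadratic program.

Here we keep a finite program of the same size as Falk's and drop every regularity assumption on the bounds. Nothing is assumed about the active set. We show that the error can nevertheless be made $O(\varepsilon(k)+h^\gamma)$, where

$$
\varepsilon(k)=\begin{cases}k^2,&N\ge3,\\ k^{5/3}|\log k|^2,&N=2,\\ k^{9/8}|\log k|^3,&N=1.\end{cases}
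$$

The constraints are imposed at nodes adapted to $\xi_0,\xi_1$, and the control is recovered by the projection step of [8]. One set of nodes serves for all sources and targets in $L^2$. We prove that such nodes exist, and make no claim about the cost of finding them.

The nodes come from repeatedly thinning a discrete measure, as in the work of Matoušek [7] and Siegel [11] on zonoids. Those papers treat truncations of affine functions. The main new step is Lemma 3, which handles truncations of all functions in a ball of $H^2$.

Section 2 states the problem, and Section 3 reduces the error to that of a cubature formula. Section 4 collects some tools, and Section 5 treats truncated functions. In Section 6 we construct the program and prove the main result, Theorem 2. Section 7 discusses its sharpness.

## 2. Formulation of the Problem

Let $\Omega\subset\mathbb R^N$ be a bounded domain with smooth boundary. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and $\|\cdot\|_2$ for the norm of $H^2$. As in [3], $A$ is a uniformly elliptic second order operator with coefficients in $C^\infty(\bar\Omega)$ whose homogeneous Dirichlet problem has only the trivial solution. Its solution operator $S$, and the adjoint $S^*$, map $L^2(\Omega)$ boundedly into $H^2(\Omega)$.

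Let $\xi_0\le\xi_1$ be measurable, with values in $[-\infty,\infty)$ and $(-\infty,\infty]$ respectively. Suppose that

$$K=\{v\in L^2(\Omega):\xi_0\le v\le\xi_1\text{ a.e.}\}$$

is not empty. Let $f,Z_d\in L^2(\Omega)$ and $\nu>0$.

*Problem (P).* Minimize $J(v)=\|S(f+v)-Z_d\|^2+\nu\|v\|^2$ over $K$.

Let $P(x,b)$ be the point of $[\xi_0(x),\xi_1(x)]$ nearest to $b\in\mathbb R$. The solution $u$ and its state $y=S(f+u)$ are characterized by (see Lions [5])

$$u=P(\cdot,q),\qquad q=\nu^{-1}S^*(Z_d-y).\tag{1}$$

The projection satisfies

$$(P(x,b)-P(x,b'))^2\le(P(x,b)-P(x,b'))(b-b').\tag{2}$$

Put $u_0=P(\cdot,0)$, the element of $K$ of least norm, and $F(x,b)=P(x,b)-u_0(x)$. Then $F$ is $1$-Lipschitz in $b$, and $|F(x,b)|\le|b|$. We abbreviate $F(x,q(x))$ to $F(q)$.

## 3. The Approximate Problem and a General Error Estimate

The elliptic solver is a linear operator $S_h$ on $L^2(\Omega)$, $0<h<1$, such that for some $\gamma>0$

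$$\|(S-S_h)g\|\le Ch^\gamma\|g\|\qquad\forall g\in L^2(\Omega).\tag{3}$$

Take nodes $x_j\in\Omega$, weights $\omega_j>0$ and functions $w_j\in L^2(\Omega)$, $1\le j\le n$, with

$$\sum_j\omega_j(w_j,\phi)^2\le C\|\phi\|^2\qquad\forall\phi\in L^2(\Omega).\tag{4}$$

For $\alpha\in\mathbb R^n$ set $v(\alpha)=u_0+\sum_j\omega_j(\alpha_j-u_0(x_j))w_j$.

*Problem $(P_k^h)$.* Minimize

$$\|S_h(f+v(\alpha))-Z_d\|^2+\nu\sum_j\omega_j\alpha_j^2\quad\text{subject to}\quad\xi_0(x_j)\le\alpha_j\le\xi_1(x_j).$$

This is a strictly convex quadratic program. From its solution $\alpha$ we define

$$y^h=S_h(f+v(\alpha)),\qquad q^h=\nu^{-1}S_h^*(Z_d-y^h),\qquad u^h=P(\cdot,q^h)\in K.$$

The cubature error is measured by

$$e(q)=\sup_{\|\phi\|_2\le1}\Big|\sum_j\omega_j(w_j,\phi)F\big(x_j,(w_j,q)\big)-\int_\Omega\phi F(q)\,dx\Big|.$$

**THEOREM 1.** *With $q$ as in (1),*

$$\|u-u^h\|+\|y-y^h\|\le C\{e(q)+h^\gamma(\|f\|+\|u_0\|+\|y-Z_d\|)\},$$

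*where $C$ depends only on $\Omega$, $A$, $\nu$ and the constants in (3) and (4).*

*Proof.* Put $W\beta=\sum\omega_j\beta_jw_j$ and $|\beta|^2=\sum\omega_j\beta_j^2$. By (4) and duality, $\|W\beta\|\le C|\beta|$. The optimality condition for $(P_k^h)$ is $\alpha_j=P(x_j,(w_j,q^h))$. Define

$$\hat\alpha_j=P(x_j,(w_j,q)),\qquad\beta=\alpha-\hat\alpha,\qquad r=S_h(f+v(\hat\alpha))-y.$$

By (2),

$$\nu|\beta|^2\le\nu(q^h-q,W\beta)=(y-y^h,S_hW\beta)+(Z_d-y,(S_h-S)W\beta).$$

Since $S_hW\beta=y^h-y-r$, it follows that

$$\nu|\beta|^2+\|y-y^h\|^2\le\|y-y^h\|\,\|r\|+Ch^\gamma\|y-Z_d\|\,|\beta|.$$

Hence $\|y-y^h\|\le\|r\|+Ch^\gamma\|y-Z_d\|$. Next,

$$r=(S_h-S)(f+v(\hat\alpha))+S(v(\hat\alpha)-u).$$

For the first term use (3) and $\|v(\hat\alpha)-u_0\|\le C\|q\|\le C\|y-Z_d\|$. Testing the second term with $g\in L^2$ and taking $\phi=S^*g$ shows that its norm is at most $Ce(q)$. Finally,

$$\|u-u^h\|\le\|q-q^h\|\le C\|y-y^h\|+Ch^\gamma\|y-Z_d\|.\qquad\blacksquare$$

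The inequality $J(u)\le J(u_0)$ gives the a priori estimate

$$\|q\|_2+\|y-Z_d\|\le C(\|f\|+\|Z_d\|+\|u_0\|).\tag{5}$$

## 4. Piecewise Affine Functions and Other Tools

In Sections 4 and 5, $\phi$ and $q$ are arbitrary elements of $H^2(\Omega)$, and constants depend only on $\Omega$. After a change of coordinates, $\bar\Omega\subset Q_0=[0,1)^N$. We set $\xi_0=\xi_1=0$ outside $\Omega$, so that $F=0$ there. Functions in $H^2(\Omega)$ are extended to $H^2(\mathbb R^N)$ by a fixed bounded linear operator.

Let $\mathcal D_l$ be the partition of $Q_0$ into dyadic cubes of side $\rho=2^{-l}$. Let $\phi_l$ be the $L^2(Q_0)$ projection of $\phi$ onto the functions that are affine on each cube. For such a piecewise affine function $a$, let $[a]$ be the step function equal to $\sup_Q|a|$ on $Q\in\mathcal D_l$. By equivalence of norms, $\|[a]\|_{L^p}\le C\|a\|_{L^p}$.

With gradients taken cube by cube, the Bramble–Hilbert lemma and Sobolev's inequality give

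$$\|\phi-\phi_l\|\le C\rho^2\|\phi\|_2,\qquad\|\nabla\phi_l\|+\|\phi_l\|_{L^p}\le C\|\phi\|_2,\tag{6}$$

where $p=\infty$ for $N\le3$ and $p=2N/(N-2)$ for $N\ge4$. The first estimate and an inverse inequality give $|\nabla(\phi_l-\phi_{l-1})|\le C\rho^{1-N/2}\|\phi\|_2$. Therefore

$$|\nabla\phi_l|\le C(l+1)\|\phi\|_2\qquad\text{if }N\le2.\tag{7}$$

For a cube $B$, let $\ell_B$ be the $L^2(B)$ projection of $q$ onto affine functions, regarded as a function on $\mathbb R^N$. Let $M_Q$ be the supremum of the means of $|D^2q|$ over cubes containing $Q$. The Hardy–Littlewood maximal theorem gives

$$\sum_{Q\in\mathcal D_l}|Q|M_Q\le C\|q\|_2.\tag{8}$$

**LEMMA 1.** *If $Q,Q'\in\mathcal D_l$, $x\in Q$ and $x'\in Q'$, then*

$$|\ell_Q-\ell_{Q'}|\le C(|x-x'|^2+\rho^2)(M_Q+M_{Q'})\quad\text{on }Q\cup Q'.$$

*Proof.* Take a cube $B^*\supset Q\cup Q'$ of side $d=|x-x'|+2\rho$. Join $Q$ to $B^*$ by nested cubes whose sides double, the last ratio being at most two. Let $B\subset B'$ be consecutive cubes, $B$ of side $s$. The Bramble–Hilbert lemma in $L^1$ gives

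$$\sup_B|\ell_B-\ell_{B'}|\le C|B|^{-1}\int_{B'}|q-\ell_{B'}|\le Cs^2M_Q.$$

Being affine, $\ell_B-\ell_{B'}$ is then bounded by $CsdM_Q$ on $B^*$. Summing, $|\ell_Q-\ell_{B^*}|\le Cd^2M_Q$ on $B^*$. The same argument applies to $Q'$. $\blacksquare$

Let $\mathcal G_Q$ be the set of functions $g=aF(\ell)+a'F(\ell')$ on $Q$, with $a,a',\ell,\ell'$ affine and $\sup_Q|g|\le1$. The subgraph $\{(x,s):s<g(x)\}$ is a fixed Boolean combination of the sets where a bound is infinite and of boundedly many inequalities of degree at most two in $(x,s,\xi_0(x),\xi_1(x),u_0(x))$. In these inequalities, infinite values are replaced by zero. The subgraphs therefore have Vapnik–Chervonenkis dimension bounded in terms of $N$ [12, Lemmas 2.6.15 and 2.6.17]. We use two consequences [12, Theorems 2.6.7 and 2.4.3].

(i) For every probability measure on $Q$ and every $m\ge2$, the class $\mathcal G_Q$ contains a $1/m$-net in $L^2$ with at most $m^{C_2}$ elements, where $C_2=C_2(N)$.

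(ii) The law of large numbers holds uniformly over $\mathcal G_Q$. The suprema involved are measurable, because $g(x)$ depends continuously on finitely many parameters.

We also need the following result of Lovett and Meka [6, Theorem 4]. Their tolerance parameter has been sent to zero by compactness.

**LEMMA 2.** *Let finitely many $b_i\in\mathbb R^m$ and $c_i\ge0$ satisfy $\sum_i e^{-c_i^2/16}\le m/16$. Then there is $\chi\in[-1,1]^m$, with at least $m/2$ coordinates equal to $\pm1$, such that $|\chi\cdot b_i|\le c_i|b_i|$ for all $i$.*

## 5. Approximation of Truncated Functions

Fix $k=2^{-L}$, $L\ge1$. A finitely supported positive measure $\omega$ on $Q_0$ is called *balanced* if $\omega(T)=|T|$ for all $T\in\mathcal D_L$. For a subspace $V\subset L^2(Q,\omega)$ put

$$d_Q(g,V)=|Q|^{-1/2}\operatorname{dist}_{L^2(Q,\omega)}(g,V).$$

The two bounds can be treated separately, since

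$$F(x,b)=\psi(\xi_0(x),b)-\psi(\xi_1(x),b),\qquad\psi(t,b)=\int_0^b1_{\{t<s\}}\,ds.\tag{9}$$

In this section we fix a balanced $\omega$, a level $0\le l\le L$, a number $0<\eta\le1$ and a function $t:Q_0\to[-\infty,\infty]$. The cube $Q$ ranges over $\mathcal D_l$.

**LEMMA 3.** *There are subspaces $V_Q\subset L^2(Q,\omega)$, with $\sum_Q\dim V_Q\le C\rho^{-N}\eta^{-N-2}$, that have the following property. For any $q\in H^2(\Omega)$ and any $\Delta$ affine on each $Q$, put*

$$\tau=\rho^2+[\Delta],\qquad g=\{\psi(t,q_l+\Delta)-\psi(t,q_l)\}/\tau.$$

*Then $|g|\le1$ and*

$$\sum_Q|Q|\,d_Q(g,V_Q)^2\le C\eta^2(1+\|q\|_2+\rho^{-2}\|\Delta\|).$$

The proof first treats a probability distribution of pairs $(q,\Delta)$, in the spirit of Chazelle and Welzl [1]. The cells are counted with Minty's parametrization of a monotone map [9], as in Dudley's approximation of convex bodies [2].

*Proof.* Let $\tau_Q$ be the value of $\tau$ on $Q$, and set

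$$G_Q=\rho^{-2}\tau_Q+|\nabla\ell_Q|+M_Q\ge1,\qquad G=\sum_Q|Q|G_Q.$$

By (6) and (8), it suffices to obtain the bound $C\eta^2G$. For $x\in Q$ let $X(x,s)$ be the truncation of $(\ell_Q(x)-s)/\tau_Q$ to $[-1,1]$. Since $|\Delta|\le\tau$,

$$g(x)=\big(X(x,t(x))+\Delta(x)/\tau_Q\big)^+-X(x,t(x))^+.\tag{10}$$

In particular $|g|\le1$.

*Step 1. Rounding.* Let $(q,\Delta)$ be random, taking finitely many values, and let $\mathbb E$ denote expectation. Let $\Lambda_Q$ be the power of two with $\mathbb EG_Q\le\Lambda_Q<2\mathbb EG_Q$. For now consider only the cubes with $\Lambda_Q\eta^2\le1$, and only points $x\in\operatorname{supp}\omega$ in these cubes.

The function $s\mapsto\mathbb EX(x,s)$ is continuous and monotone, and maps $\mathbb R$ onto $[-1,1]$. Choose a nonrandom real number $t^*(x)$ such that, for $X_x=X(x,t^*(x))$, the mean $\mathbb EX_x$ is an integer multiple of $\Lambda_Q\eta^2$ and lies within $\Lambda_Q\eta^2$ of $\mathbb EX(x,t(x))$. The difference $X_x-X(x,t(x))$ has one sign and modulus at most $2$. Hence

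$$\mathbb E|X_x-X(x,t(x))|^2\le2\Lambda_Q\eta^2.\tag{11}$$

Define $z(x)=\Lambda_Q^{-1}\mathbb E[X_x\nabla\ell_Q]$. Then $|z(x)|\le1$.

*Step 2. Monotonicity.* Let $x\in Q$ and $x'\in Q'$, with $\Lambda_Q=\Lambda_{Q'}=\Lambda$ and $\mathbb EX_x=\mathbb EX_{x'}$. Put

$$a=\ell_Q(x)-t^*(x),\qquad a'=\ell_{Q'}(x')-t^*(x'),\qquad I=\mathbb E[(X_x-X_{x'})(a-a')].$$

The terms containing $t^*$ drop out of $I$, because the two means agree. Moreover,

$$
\begin{aligned}
\ell_Q(x)-\ell_{Q'}(x')&=\nabla\ell_Q\cdot(x-x')+(\ell_Q-\ell_{Q'})(x')\\
&=\nabla\ell_{Q'}\cdot(x-x')+(\ell_Q-\ell_{Q'})(x).
\end{aligned}
$$

We use the first form with $X_x$ and the second with $X_{x'}$. Lemma 1 then gives

$$I=\Lambda(z(x)-z(x'))\cdot(x-x')+r,\qquad|r|\le C\Lambda(|x-x'|^2+\rho^2),\tag{12}$$

with $r=0$ if $Q=Q'$.

We have $X_xa\ge|a|-\tau_Q$ and $X_{x'}a\le|a|$, and likewise for $a'$. Thus $I\ge-\mathbb E(\tau_Q+\tau_{Q'})\ge-2\Lambda\rho^2$. Consequently, for a constant $C_0$,

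$$(z(x)-z(x'))\cdot(x-x')\ge-C_0(|x-x'|^2+\rho^2).$$

The bounded map $Y(x)=z(x)+(C_0+1)x$ therefore satisfies

$$(Y(x)-Y(x'))\cdot(x-x')\ge|x-x'|^2-C_0\rho^2.\tag{13}$$

If $Q=Q'$, then $(X_x-X_{x'})(a-a')\ge\tau_Q(X_x-X_{x'})^2$. In this case (12) gives the stronger inequality

$$(Y(x)-Y(x'))\cdot(x-x')\ge|x-x'|^2+\Lambda^{-1}\rho^2\,\mathbb E(X_x-X_{x'})^2.\tag{14}$$

*Step 3. A partition.* Divide a fixed ball containing the range of $Y$ into at most $C(\eta\rho)^{-N}$ sets of diameter at most $\eta\rho$. Put two points in the same group if they have the same $\Lambda$, the same mean $\mathbb EX_x$, and values of $Y$ in the same set.

By (13), each group has diameter at most $C\rho$, and so meets at most $C$ cubes. Call its intersections with these cubes *classes*. For given $\Lambda$ there are at most $3/(\Lambda\eta^2)$ possible means. Summing over $\Lambda=1,2,4,\dots$, we find at most

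$$d=C\rho^{-N}\eta^{-N-2}$$

classes.

If $x,x'$ belong to one class, (14) yields $|x-x'|\le\eta\rho$ and $\mathbb E(X_x-X_{x'})^2\le\Lambda\eta^2$. Also $|\Delta(x)-\Delta(x')|\le C\eta\tau_Q$. By (10) and (11),

$$\mathbb E|g(x)-g(x')|^2\le C\Lambda_Q\eta^2.$$

Let $\Pi$ be the orthogonal projection in $L^2(\omega)$ onto the functions that are constant on each class and vanish on the cubes with $\Lambda_Q\eta^2>1$. On those cubes $g^2\le1\le\Lambda_Q\eta^2$. Hence

$$\mathbb E\|g-\Pi g\|_{L^2(\omega)}^2\le C\eta^2\sum_Q|Q|\Lambda_Q\le C_3\eta^2\,\mathbb EG.\tag{15}$$

Neither $d$ nor $C_3$ depends on the distribution.

*Step 4. Removal of the distribution.* Let $\mathcal P$ be the compact convex set of symmetric block diagonal operators $\Pi=\bigoplus_Q\Pi_Q$ on $L^2(\omega)$ with spectrum in $[0,1]$ and trace at most $d$. Each pair $(q,\Delta)$ defines an affine function

$$\Pi\mapsto(g,g-\Pi g)_{L^2(\omega)}-C_3\eta^2G.$$

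By (15), every finite convex combination of these functions is nonpositive somewhere on $\mathcal P$. By the minimax theorem, any finitely many of them are nonpositive at a common point. By compactness, all of them are nonpositive at one $\Pi\in\mathcal P$.

Let $V_Q$ be spanned by the eigenvectors of $\Pi_Q$ with eigenvalue at least $1/2$. Then $\sum\dim V_Q\le2d$, and

$$\sum_Q|Q|\,d_Q(g,V_Q)^2\le2(g,g-\Pi g)_{L^2(\omega)}\le2C_3\eta^2G.\qquad\blacksquare$$

**LEMMA 4.** *For each $Q$ there is a subspace $V_Q'$ of dimension at most $C\eta^{-N-2}$ such that $d_Q(\psi(t,\ell),V_Q')\le C\eta\sup_Q|\ell|$ for every affine $\ell$.*

*Proof.* Divide $Q$ into at most $C\eta^{-N}$ cubes $B$ of side at most $\eta\rho$. Replacing $\ell$ on $B$ by its value $b$ at the center changes $\psi(t,\ell)$ by at most $C\eta\sup_Q|\ell|$.

The sets $B\cap\{t<s\}$, $s\in\mathbb R$, are nested. We can thus select at most $\eta^{-2}+1$ of them so that each of the others differs from a selected one by measure at most $\eta^2\omega(B)$. Let $V_Q'$ be spanned by the indicators of all selected sets. By (9) and Minkowski's inequality, $\psi(t,b)1_B$ lies within $|b|\eta\,\omega(B)^{1/2}$ of the span of the indicators selected for $B$. Square and sum over $B$. $\blacksquare$

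## 6. Construction of the Approximate Problem and Proof of the Error Estimate

**THEOREM 2.** *Let $N\ge1$, let $\xi_0,\xi_1$ be as in Section 2, and let $k=2^{-L}$, $L\ge1$. There exist $n\le C_1k^{-N}$ and $x_j,\omega_j,w_j$, depending only on $\Omega,\xi_0,\xi_1,k$, such that (4) holds and, for every $R\ge1$,*

$$e(q)\le C_R\,\varepsilon(k)\qquad\text{whenever }\|q\|_2\le R.\tag{16}$$

*Here $C_1$ and the constant in (4) depend only on $\Omega$, and $C_R$ only on $\Omega$ and $R$. For all $A,\nu,f,Z_d$ as in Section 2 and every solver satisfying (3),*

$$\|u-u^h\|+\|y-y^h\|\le C[\varepsilon(k)+h^\gamma].\tag{17}$$

*The last constant depends only on $\Omega$, $A$, $\nu$, the constant in (3), and an upper bound for $\|f\|+\|Z_d\|+\|u_0\|$.*

The proof rests on the following thinning step.

**LEMMA 5.** *There is a constant $C_1\ge2$ with this property. If $\omega$ is balanced and has $m=\mu k^{-N}$ atoms, $\mu\ge C_1$, then there is a balanced $\omega'$, supported on at most $7m/8$ of them, such that*

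$$\Big|\int\phi_LF(q_L)\,d(\omega'-\omega)\Big|\le C_R\,\mu^{-1/4}\varepsilon(k)$$

*whenever $R\ge1$, $\|\phi\|_2\le1$ and $\|q\|_2\le R$.*

*Proof. Step 1. Functions to be integrated exactly.* For $0\le l\le L$ put $i=L-l$ and

$$\eta_l=\min\{1,(i+1)2^{-Ni/(N+2)}\},\qquad m_l=m\rho^N=\mu2^{Ni}.$$

Note that $m_l^{-1/2}\le\eta_l$. Apply Lemmas 3 and 4 with $\eta=\eta_l$, for $t=\xi_0$ and for $t=\xi_1$. For $Q\in\mathcal D_l$, let $U_Q$ be spanned by the products of affine functions with members of the four resulting spaces. Since

$$\rho^{-N}\eta_l^{-N-2}=k^{-N}\max\{2^{-Ni},(i+1)^{-N-2}\},$$

we have

$$\sum_{l=0}^L\sum_{Q\in\mathcal D_l}\dim U_Q\le Ck^{-N}.\tag{18}$$

For $N\le2$ we enlarge the spaces at one level. Let $\rho_*=2^{-l_*}$ be the least power of two with $\rho_*\ge\min\{1,Lk^{N/(2N+2)}\}$. For $Q\in\mathcal D_{l_*}$, consider the affine functions $\hat\ell$ whose value at the center lies in $\rho_*^2\mathbb Z$ and has modulus at most $CL$, and whose gradient lies in $\rho_*\mathbb Z^N$ and has modulus at most $CL^2$. Here $C$ is large compared with the constants in (6) and (7). Add to $U_Q$ all $aF(\hat\ell)$ with $a$ affine. In total this adds at most $CL^{2N+1}\rho_*^{-2N-2}\le Ck^{-N}$ dimensions, so (18) persists.

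*Step 2. Thinning.* The set $\mathcal I$ of atoms with weight $\omega_x\le2/m$ has at least $m/2$ elements. For $\chi\in[-1,1]^{\mathcal I}$ put

$$\Gamma(g)=\sum_{x\in\mathcal I}\chi_x\omega_xg(x).$$

The vector $(\omega_xg(x))_{x\in\mathcal I}$ has length at most $(2/m)^{1/2}\|g\|_{L^2(\omega)}$. We apply Lemma 2 to the vectors of the following functions, extended by zero.

(a) With threshold $0$: a basis of each $U_Q$, and the indicators of all $T\in\mathcal D_L$.

(b) With threshold $4(C_2\log m_l)^{1/2}$, for each $Q\in\mathcal D_l$ and $0\le l\le L$: the components orthogonal to $U_Q$ of the members of a $1/m_l$-net of $\mathcal G_Q$. The net is that of Section 4(i), for the measure $\omega/|Q|$.

Each cube contributes at most $1$ through (b) to the sum in Lemma 2. By (18), the whole sum is at most $Ck^{-N}\le m/32$ if $C_1$ is large. So Lemma 2 applies.

Replacing $\chi$ by $-\chi$ if necessary, at least $m/8$ coordinates equal $-1$. Put $\chi=0$ off $\mathcal I$ and $\omega'=(1+\chi)\omega$. This measure is balanced, has at most $7m/8$ atoms, and satisfies $\int g\,d(\omega'-\omega)=\Gamma(g)$.

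Replacing $g\in\mathcal G_Q$ by a nearest member of the net changes $\Gamma(g1_Q)$ by at most $|Q|/m_l$, and $d_Q(g,U_Q)$ by at most $1/m_l$. By homogeneity, every $g=aF(\ell)+a'F(\ell')$ therefore satisfies

$$|\Gamma(g1_Q)|\le C\Big(\frac{\log m_l}{m_l}\Big)^{1/2}|Q|\Big\{d_Q(g,U_Q)+\eta_l\sup_Q|g|\Big\}.\tag{19}$$

*Step 3. One level.* Let $\tilde\phi,\tilde q$ be affine on each cube of $\mathcal D_l$, with

$$\|\phi_l-\tilde\phi\|\le C\rho^2,\qquad\|\tilde\phi\|_{L^p}\le C,\qquad\|q_l-\tilde q\|\le CR\rho^2.\tag{20}$$

Consider

$$g=\phi_lF(q_l)-\tilde\phi F(\tilde q)=(\phi_l-\tilde\phi)F(q_l)-\tilde\phi\{F(\tilde q)-F(q_l)\}.$$

Use (9), Lemma 4 for the first term, and Lemma 3 with $\Delta=\tilde q-q_l$ for the second. On each $Q$ this gives

$$d_Q(g,U_Q)\le C\eta_l[\phi_l-\tilde\phi][q_l]+[\tilde\phi]\,\tau\,\delta.$$

Here $\|\tau\|\le CR\rho^2$, and $\delta$ is a step function with $0\le\delta\le2$ and $\|\delta\|\le C\eta_lR^{1/2}$.

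We integrate the last product by Hölder's inequality. For $N\le3$ the exponents are $(\infty,2,2)$. For $N\ge4$ they are $(p,2,N)$, and $\|\delta\|_{L^N}\le C\|\delta\|^{2/N}$. Also $\sup_Q|g|\le[\phi_l-\tilde\phi][q_l]+[\tilde\phi]\tau$. Hence

$$\sum_Q|Q|\Big\{d_Q(g,U_Q)+\eta_l\sup_Q|g|\Big\}\le CR^{3/2}\rho^2\eta_l^\theta,$$

where $\theta=1$ for $N\le3$ and $\theta=2/N$ for $N\ge4$. Since $\rho=2^ik$, (19) yields

$$|\Gamma(g)|\le CR^{3/2}\mu^{-1/4}k^2(i+1)^{3/2}2^{-\kappa i},\qquad\kappa=\frac N2+\frac{\theta N}{N+2}-2.\tag{21}$$

*Step 4. Summation.* By (6), condition (20) holds for $(\tilde\phi,\tilde q)=(\phi_{l-1},q_{l-1})$ if $l\ge1$, and for $(0,0)$ if $l=0$. The corresponding functions $g$ sum to $\phi_LF(q_L)$. Thus

$$|\Gamma(\phi_LF(q_L))|\le CR^{3/2}\mu^{-1/4}k^2\sum_{i=0}^{L}(i+1)^{3/2}2^{-\kappa i}.\tag{22}$$

We have $\kappa=1/10$ for $N=3$, and $\kappa>0$ for $N\ge4$. This proves the lemma for $N\ge3$. It also covers $N\le2$ when $L<R$, since the sum is then bounded in terms of $R$.

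Suppose finally that $N\le2$ and $R\le L$. We start the telescoping sum at level $l_*$. There we take $\tilde\phi=\phi_{l_*}$, and obtain $\tilde q$ by rounding the coefficients of $q_{l_*}$ to the lattices of Step 1. Then $|q_{l_*}-\tilde q|\le C\rho_*^2$, so (20) holds. By (6) and (7), the pieces of $\tilde q$ are among the functions $\hat\ell$, whence $\Gamma(\tilde\phi F(\tilde q))=0$.

Thus (22) holds with the sum restricted to $2^i\le\rho_*/k\le2Lk^{-(N+2)/(2N+2)}$. For $N=2$ we have $\kappa=-1/2$, and this sum is at most $CL^2k^{-1/3}$. For $N=1$ we have $\kappa=-7/6$, and it is at most $CL^3k^{-7/8}$. $\blacksquare$

*Proof (Theorem 2).* By Section 4(ii), sufficiently many equally weighted sample points in each $T\in\mathcal D_L$ give a balanced measure that integrates every member of $\mathcal G_T$ with error at most $k^2|T|$. For $\|\phi\|_2\le1$ and $\|q\|_2\le R$, its error on $\phi_LF(q_L)$ is at most $k^2\int[\phi_L][q_L]\le CRk^2$.

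Apply Lemma 5 repeatedly, until fewer than $C_1k^{-N}$ atoms remain. Each step multiplies $\mu$ by at most $7/8$, so the factors $\mu^{-1/4}$ have a bounded sum. The final measure $\omega$ is balanced, and

$$\Big|\int\phi_LF(q_L)\,d\omega-\int_\Omega\phi_LF(q_L)\,dx\Big|\le C_R\,\varepsilon(k).\tag{23}$$

Let $x_j$ be its atoms in $\Omega$, and $\omega_j$ their weights. The other atoms do not contribute, since $F=0$ there.

For every $T\in\mathcal D_L$ that meets $\Omega$, the cone condition provides a ball $B_T\subset\Omega$ of radius $ck$ inside a cube $T^*$ concentric with $T$ and of side $Ck$. The cubes $T^*$ have bounded overlap. For $x_j\in T$, let $w_j$ be the function, affine on $B_T$ and zero elsewhere, for which

$$(w_j,\ell)=\ell(x_j)\qquad\text{for all affine }\ell.$$

By scaling, $\|w_j\|\le Ck^{-N/2}$. Together with $\omega(T)=k^N$, this proves (4).

The functionals $(w_j,\phi)$ and $\phi_L(x_j)$ agree on affine functions, and both are bounded by $Ck^{-N/2}\|\phi\|_{L^2(T^*)}$. The Bramble–Hilbert lemma gives

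$$\sum_j\omega_j|(w_j,\phi)-\phi_L(x_j)|^2\le Ck^4\|\phi\|_2^2,$$

and likewise for $q$. We combine these estimates with (4), (6), the Lipschitz property of $F$, and $|F(x,b)|\le|b|$. They show that the expression inside the supremum defining $e(q)$ differs from the left side of (23) by at most $CRk^2$. This proves (16). Estimate (17) now follows from Theorem 1 and (5). $\blacksquare$

## 7. Discussion of the Order of Convergence

Fix a dyadic cube $Q_*$ with closure in $\Omega$, and a nonnegative $\sigma\in C_0^\infty(\Omega)$ equal to $1$ on it. For $v\ge0$,

$$\int_{Q_*}v\le(Sv,A^*\sigma)\le C\|Sv\|.\tag{24}$$

We first show that averaging the bounds, as in [3], cannot give (17), even with an exact solver. Let the partition contain the dyadic cubes of side $k$ in $Q_*$. For $0<\delta\le1$ take

$$\xi_0=\delta\,1_{Q_*}\prod_{i=1}^N\sin(2\pi x_i/k),\qquad\xi_1=1,\qquad f=-\xi_0^+,\qquad Z_d=0.$$

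By (1), $u=\xi_0^+$ and $y=0$. The averaged bounds are $0$ and $1$. The discrete control $u_k$ is therefore the truncation to $[0,1]$ of the cell means of $-\nu^{-1}S^*y_k$, where $y_k$ is its state. In particular $\|u_k\|\le C\|y_k\|$. Since $S\xi_0^+=Su_k-y_k$, (24) gives $\|y-y_k\|\ge c\delta$.

With $\delta=k$, this shows that the averaged scheme has worst case order at most one, even over uniformly Lipschitz bounds. With $\delta=1$, it has no uniform rate over bounded measurable bounds.

Next we show that the order $k^2$ cannot be improved, even for $\xi_0=0$, $\xi_1=1$ and $f=0$. Consider any program that minimizes

$$\Big\|y_0+\sum_{j=1}^n\alpha_jy_j-Z_d\Big\|^2+\Phi(\alpha)$$

over a convex set, where the set, the convex function $\Phi$ and the functions $y_j\in L^2(\Omega)$ do not depend on $Z_d$. The computed state $y_0+\sum\alpha_jy_j$ then depends on $Z_d$ only through the $n$ numbers $(Z_d,y_j)$, $1\le j\le n$.

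Place in $Q_*$ disjointly supported copies $\zeta_1,\dots,\zeta_{2n}$ of a fixed nonnegative smooth bump, scaled to width comparable to $n^{-1/N}$ and height $cn^{-2/N}$. An extreme point of

$$\Big\{b\in[-1,1]^{2n}:\ \Big(A^*\sum_ib_i\zeta_i,\ y_j\Big)=0,\ 1\le j\le n\Big\}$$

has at least $n$ coordinates equal to $\pm1$. After a change of sign, $\zeta=\sum b_i\zeta_i$ satisfies $\int\zeta^+\ge c'n^{-2/N}$. Take $Z_d=\nu A^*\zeta$, with $c$ so small, independently of $n$, that $|\zeta|\le1$ and $\|Z_d\|\le1$.

By (1), $\|u-\zeta^+\|\le C\|y\|$, and (24) gives $\|y\|\ge c''n^{-2/N}$. The program returns the same state for this target as for the target $0$, whose exact state is $0$. Its error is therefore at least $\tfrac12c''n^{-2/N}$ for one of the two. For $N\ge3$, Theorem 2 thus attains with arbitrary measurable bounds the best worst case order that such programs allow with constant bounds.

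For $N\le2$, Theorem 2 falls short of order two, and we do not know the best exponents. The gap can be closed by solving a second program, which depends on the target. Put $\delta=\varepsilon(k)+h^\gamma$, and apply the method again with

$$f'=(f+q^h)/\delta,\qquad Z_d'=y^h/\delta,\qquad\xi_i'=(\xi_i-q^h)/\delta.$$

Let $u',y',q'$ be the exact solution of this problem, and put $\bar u=q^h+\delta u'$ and $\bar y=\delta y'=S(f+\bar u)$. By (1),

$$\bar u=P\big(\cdot,\nu^{-1}S^*(Z_d-\bar y)+r\big),\qquad r=\nu^{-1}(S_h-S)^*(Z_d-y^h).$$

By (2) and the positivity of $S^*S$, we get $\|u-\bar u\|\le\|r\|\le Ch^\gamma$. Together with (17), this gives $\|y'-Z_d'\|+\|q'\|_2\le C$, while $\|f'\|+\|u_0'\|\le C/\delta$.

Theorem 1 and (16) bound the errors for the primed problem by $C(\varepsilon(k)+h^\gamma/\delta)$. Undoing the change of variables gives approximations to $u$ and $y$ with error at most $C[\varepsilon(k)^2+h^\gamma]$. Two programs with $O(k^{-N})$ unknowns each therefore give error $O(k^2+h^\gamma)$ in every dimension.
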